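\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\begin{document}
\title{The Worst-Case Bandwidth--Delay Trade-off of Fully Distributed Sequential Tests with Linear Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of $K$ sensors without a fusion center, every sensor can run a sequential test whose expected delay exceeds that of the centralized test by a bounded gap. Up to an overshoot term, the smallest possible gap is a weighted mean distance to the other sensors. It is attained by flooding the raw samples, which costs $K$ real numbers per link per time slot. We determine the factor by which the gap must grow, in the worst case over networks and distributions, when a link carries only $K^\gamma$ numbers. Samples are independent, log-likelihood ratios have finite variance, and the network and the distributions are known. Messages are linear in the log-likelihood ratios, as in flooding and consensus, and the stopping rules are arbitrary.

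For every integer $m\ge2$ and $1/m<\gamma<1/(m-1)$, the factor is exactly $3-2/m$. On every connected network, $O(K^{1/m}\log K)$ numbers suffice for the factor $3-2/m+\epsilon$ at all sensors and under both hypotheses. Conversely, on suitable networks of identical sensors with asymmetric Laplace samples, every factor below $3-2/m$ requires $K^{1/(m-1)-o(1)}$ numbers. In particular, a linear scheme that guarantees a factor below two needs almost the bandwidth of flooding.
\end{abstract}

\section{Introduction}

When all samples are available at one place, the sequential probability ratio test (SPRT) minimizes the expected sample size under both hypotheses \cite{WW}. In a fully distributed network, each sensor decides for itself, and evidence travels one link per time slot while new samples keep arriving. A sensor then loses time for two reasons. Recent samples from distant sensors cannot have reached it, and the links may be too narrow to carry everything that could have.

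Li and Wang \cite{LW} showed that the total loss stays bounded as the error probabilities vanish, a property called order-$2$ asymptotic optimality. They proved this for two schemes. Sample dissemination relays every log-likelihood ratio (LLR) along shortest paths, so its gap to the centralized SPRT is governed by graph distances, but its messages have up to $K$ entries. The consensus algorithm sends one number, and its gap is bounded in terms of the spectrum of the weight matrix. The first problem left open in \cite{LW} is to find more efficient dissemination schemes. In this paper we determine how efficient a linear scheme can be.

A sensor only needs a sum of LLRs, so one might expect very short messages to suffice. The obstacle is double counting. Partial sums that arrive over different shortest paths overlap, and the overlaps differ from one receiver to the next. They can be removed by longer messages or by detours, and the question is the rate of exchange between the two.

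\subsection{Overview}
Sequential tests based on consensus were analyzed in \cite{Braca,SK}, and first-order optimality of a distributed Chernoff test was studied in \cite{Rangi}. With a fusion center, order-$2$ optimality under communication constraints was studied in \cite{FM}. For tests with a fixed sample size, Carpentiero \emph{et al.} \cite{Carp} recently computed the loss that graph distances impose on every decentralized strategy. That loss is present even with unlimited bandwidth.

For the computation of sums, scalar linear iterations can finish in twice the radius of the graph, but cannot always finish in its diameter \cite{Hend}. Bounds on the throughput of summation are given in \cite{ZS}. We know of no earlier matching bounds on the delay of a distributed test as a function of the message dimension.

\subsection{Contributions}
We compare the gap at each sensor with the smallest gap that the same sensor could have with unlimited bandwidth.
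\begin{itemize}
\item For every connected network and every $m\ge2$, we construct a linear scheme with $O(K^{1/m}\log K)$ numbers per message. Its gap is within a factor $3-2/m+\epsilon$ of the optimum, up to an additive term that does not depend on the graph (Theorem~\ref{thm:up}).
\item We construct networks on which no linear scheme with $K^{\gamma}$ numbers per message, $\gamma<1/(m-1)$, beats the factor $3-2/m$, whatever stopping rules are used (Theorem~\ref{thm:low}). All sensors in these networks share one fixed pair of distributions.
\end{itemize}
The worst-case trade-off is therefore a staircase (Theorem~\ref{thm:main}):
\[
\begin{array}{c|ccccc}
\text{bandwidth exponent }\gamma&1&(\tfrac12,1)&(\tfrac13,\tfrac12)&(\tfrac14,\tfrac13)&\cdots\\[1mm]\hline
\text{best factor}&1&2&7/3&5/2&\cdots
\end{array}
\]

The proofs borrow several ideas. The scheme uses a shortest-path tree at a median \cite{Wong}, together with ball growing and sampled landmarks in the spirit of \cite{AP,TZ}. The layered shape of the hard network, with its contrast between the lengths $m$ and $3m-2$, follows the $ST$-diameter construction of Backurs \emph{et al.} \cite{Back}. Narrow middle layers are used for distributed lower bounds in \cite{ACK}. Lemma~\ref{lem:cover} converts a dual polynomial into a spectral bound, as in the pattern matrix method \cite{Sher}. A distance argument alone does not give our converse, because almost all relevant pairs in the hard network are joined by short paths. We show that those paths cannot deliver the evidence.

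Section II states the problem and the main theorem. Section III presents the test, Section IV proves the converse, and Section V concludes.

\section{Problem Statement and Background}

There are $K\ge3$ sensors on a connected undirected graph. We write $\nu(l,k)$ for the hop distance and $\cB(k,r)$ for the ball of radius $r$ around $k$. Under $\cH_i$, $i=0,1$, sensor $k$ observes one sample with density $f_i^{(k)}$ in each slot $t\ge1$. All samples are independent, and $f_0^{(k)}$ and $f_1^{(k)}$ are mutually absolutely continuous.

Let $s_t^{(k)}$ be the LLR of this sample and $S_t^{(k)}=\sum_{j\le t}s_j^{(k)}$. Both are zero for $t\le0$, and $s_t$, $S_t$ denote their sums over $k$. Let $\cD_i^{(k)}$ be the Kullback--Leibler divergence of $f_i^{(k)}$ from $f^{(k)}_{1-i}$. We assume $\cD_i=\sum_k\cD_i^{(k)}>0$ and $V_i=\E_i(s_1^2)<\infty$, and define
\[
c_i=\frac{V_i}{\cD_i^2}+\frac1{\cD_i},\qquad
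\Delta_i^{(k)}=\sum_l\frac{\cD_i^{(l)}}{\cD_i}\,\big(\nu(l,k)-1\big)^+ .
\]
The term $c_i\ge1$ does not depend on the graph. For identical sensors it tends to $1$ as $K\to\infty$.

In each slot a sensor samples, exchanges one round of messages with its neighbours, and may then stop and decide. As in \cite{LW}, it continues to sample and communicate after stopping. The stopping time $\T^{(k)}$ and the decision at sensor $k$ may depend in any way on its own samples and on the messages received so far. At every sensor, the type-I and type-II error probabilities must be at most $\alpha$ and $\beta$.

\begin{definition}
A scheme is \emph{linear with bandwidth $b$} if every message sent in slot $t$ consists of at most $b$ linear combinations of the sender's LLRs up to slot $t$ and of the numbers it received before slot $t$. The coefficients are deterministic. They may depend on the graph, the distributions, $\alpha$, $\beta$, the slot and the link.
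\end{definition}

Sample dissemination is linear with $b=K$, and consensus with one round per slot is linear with $b=1$. Some restriction on the encoding is needed for $b$ to have a meaning, since one real number can encode arbitrarily many.

All limits in the error probabilities are taken as $\alpha,\beta\to0$ with $\alpha\log\beta\to0$ and $\beta\log\alpha\to0$. The \emph{gaps} of a family of tests are
\[
g_1^{(k)}=\limsup\Big(\E_1\T^{(k)}-\frac{\log(1/\alpha)}{\cD_1}\Big),\qquad
g_0^{(k)}=\limsup\Big(\E_0\T^{(k)}-\frac{\log(1/\beta)}{\cD_0}\Big).
\]
The gaps of the centralized SPRT lie in $[0,c_i]$. In the proofs we work under $\cH_1$, drop the subscript $1$ from $\cD,V,c,\Delta$, and write $L=\log(1/\alpha)$ and $p_l=\cD^{(l)}/\cD$. We call $p(W)=\sum_{l\in W}p_l$ the weight of a set $W$.

We use two facts about a random walk with i.i.d. steps $Z_j$. If $\E Z_1>0$, the expected overshoot at the first passage of any positive level is at most $\E Z_1^2/\E Z_1$ \cite{Lorden}. If $\E Z_1=0$, then for an absolute constant $C_0$ and all $x>0$ \cite{Pruss},
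\begin{equation}\label{eq:pruss}
\sum_{n\ge1}\Prob\big(|Z_1+\dots+Z_n|\ge nx\big)\le C_0\,\E Z_1^2/x^2 .
\end{equation}

Given integer lags $\lambda(l)\ge0$, put $\zeta_t=\sum_lS^{(l)}_{t-\lambda(l)}$. Fix an integer $\tau\ge1$ and a multiple $t_0\ge\max_l\lambda(l)$ of $\tau$. After $t_0$, the increments of $\zeta$ are i.i.d. copies of $s_1$. Let $\sigma$ be the first multiple of $\tau$, from $t_0$ on, at which $\zeta_t\ge x$. Wald's identity gives $\E_1\zeta_\sigma=\cD(\E_1\sigma-\sum_lp_l\lambda(l))$. The overshoot bound gives $\E_1\zeta_\sigma\le x+V/\cD+(\tau-1)\cD+\E_1(\zeta_{t_0}-x)^+$. Hence, as $x\to\infty$,
\begin{equation}\label{eq:passage}
\E_1\sigma\le \frac{x}{\cD}+\sum_lp_l\lambda(l)+c+\tau-1+o(1).
\end{equation}

The following benchmark combines the analysis of sample dissemination in \cite{LW} with Wald's lower bound.

\begin{proposition}\label{prop:bench}
Every family of distributed tests, with any messages, has $g_i^{(k)}\ge\Delta_i^{(k)}$. Sample dissemination has $g_i^{(k)}\le\Delta_i^{(k)}+c_i$.
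\end{proposition}
\begin{proof}
Take $\lambda(l)=(\nu(l,k)-1)^+$. Sample dissemination compares $\zeta_t$ with the upper threshold $L$, so \eqref{eq:passage} gives the second claim.

In any scheme, the knowledge of sensor $k$ at time $t$ is a function of the samples that enter $\zeta_t$. Wald's information inequality gives $\sum_l\cD^{(l)}\E_1(\T^{(k)}-\lambda(l))^+\ge L-o(1)$. By absolute continuity, $\Prob_1(\T^{(k)}\le\max_l\lambda(l))\to0$. Removing the positive parts therefore costs $o(1)$.
\end{proof}

\begin{definition}
A factor $\rho$ is \emph{attainable at exponent $\gamma$} if there are constants $C$ and $K_0$ with the following property. Every testing problem as above, on every connected network with $K\ge K_0$, admits tests based on a linear scheme of bandwidth at most $K^\gamma$ such that
\[
g_i^{(k)}\le\rho\,\Delta_i^{(k)}+Cc_i\qquad\text{for all $k$ and for $i=0,1$.}
\]
Let $\rho^\star(\gamma)$ be the infimum of the attainable factors.
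\end{definition}

\begin{theorem}\label{thm:main}
If $m\ge2$ is an integer and $1/m<\gamma<1/(m-1)$, then $\rho^\star(\gamma)=3-2/m$.
\end{theorem}

The next two sections prove the two inequalities. We write $\rho_m=3-2/m$.

\section{Distributed Sequential Test via Clustered Dissemination}

\begin{theorem}\label{thm:up}
For every $m\ge2$ and $\epsilon>0$ there is a constant $C=C(m,\epsilon)$ such that every problem of Section II admits a linear scheme of bandwidth at most $CK^{1/m}\log K$ and tests with
\[
g_i^{(k)}\le(\rho_m+\epsilon)\Delta_i^{(k)}+Cc_i\qquad\text{for all $k$ and for $i=0,1$.}
\]
In this scheme each sensor sends the same message to all of its neighbours.
\end{theorem}

The main step is the next lemma. It rests on the observation that a sensor does not need the samples of its own ball. Any set of sensors with the same weight is equally useful.

\begin{lemma}\label{lem:route}
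Let $u\ge0$ be an integer and $0<\epsilon<1$. There are sets $W_k\subset\cB(k,(3m-2)u)$ with
\[
p(W_k)\ge p(\cB(k,mu))-4\epsilon
\]
and a linear scheme of bandwidth $C(m,\epsilon)K^{1/m}\log K$ in which, for every $t$, each sensor $k$ knows $\sum_{l\in W_k}s_t^{(l)}$ by slot $t+(3m-2)u$.
\end{lemma}

\begin{proof}
\emph{Cells.} Put $\theta_n=(\epsilon/K)^{1-n/m}$ for $0\le n\le m$. For each $n<m$ separately, start from all sensors. Repeatedly delete a ball of radius $nu$ whose undeleted part has weight at least $\theta_n$, until there is none. Distances always refer to the original graph. Let $A_n$ be the deleted set, and let $A_m=\emptyset$. Then $A_n$ is covered by at most $1/\theta_n$ balls of radius $nu$, and every ball of radius $nu$ has weight at most $\theta_n$ outside $A_n$. In particular $p(A_0)\ge1-\epsilon$.

Let $G_n$ consist of the sensors $l$ for which $n$ is the largest index with $l\in A_n$. Since $G_n$ avoids $A_{n+1}$,
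\begin{equation}\label{eq:light}
p\big(G_n\cap\cB(v,(n+1)u)\big)\le\theta_{n+1}\qquad\text{for every }v.
\end{equation}
Split $G_n$ into cells according to the nearest center among the balls covering $A_n$, breaking ties by a fixed order. Remove from $G_n$ the cells of weight below $\epsilon\theta_n/m$. The disjoint sets $G_0,\dots,G_{m-1}$ still have total weight at least $1-2\epsilon$.

\emph{Representatives.} Fix $n$. From each cell of $G_n$, draw $r=\lceil3\epsilon^{-1}\log K\rceil$ independent representatives with probabilities proportional to $p$. If $\cB(k,mu)$ contains at least an $\epsilon$ fraction of the weight of a cell, it misses all of that cell's representatives with probability at most $K^{-3}$.

By \eqref{eq:light}, the number of draws in a given ball of radius $(n+1)u$ has mean at most $Q=r(m/\epsilon)(K/\epsilon)^{1/m}$. By Chernoff's bound, it exceeds $2Q$ with probability at most $e^{-Q/3}\le K^{-2}$. All these failures together have probability at most $2/K<1$, so we may fix draws for which none occurs.

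Say that $k$ \emph{captures} a cell if a representative of the cell lies in $\cB(k,mu)$. The total weight $w_n(k)$ of the cells of $G_n$ captured by $k$ satisfies
\[
w_n(k)\ge p(G_n\cap\cB(k,mu))-\epsilon\,p(G_n).
\]

\emph{Leaders.} For each $n$, divide all sensors into groups according to $\lfloor mw_n(k)/\epsilon\rfloor$. In each group, choose a maximal set of leaders with pairwise distances greater than $2(m-n-1)u$. Assign every sensor to a nearest leader of its group, again with ties broken by a fixed order. Let $W_k$ be the union over $n$ of the cells of $G_n$ captured by the corresponding leader of $k$. Then
\[
p(W_k)\ge\sum_n\big(w_n(k)-\epsilon/m\big)\ge p(\cB(k,mu))-4\epsilon .
\]

\emph{Routing.} The slot-$t$ LLRs of $G_n$ pass through five stages. Each stage is padded to the stated duration and is pipelined over $t$.
\begin{enumerate}
\item Each cell is summed at its center, in $nu$ slots.
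\item The cell sum travels to the cell's representatives along shortest paths, in $nu$ slots.
\item Each representative floods this sum to distance $(n+1)u$, in $(n+1)u$ slots.
\item Each leader collects the total of its captured cells, in $(m-n-1)u$ slots. Every captured cell sum is by now known at some sensor within distance $(m-n-1)u$ of the leader. One such sensor inserts it into a summation along a shortest-path tree.
\item Each leader sends its total to the sensors assigned to it, in $2(m-n-1)u$ slots.
\end{enumerate}
The durations add up to $(3m-2)u$, which also bounds the length of every route.

Stage 1 runs on disjoint Voronoi trees and costs each sensor one number per slot. In stages 2 and 3, a sensor only serves representatives within distance $(n+1)u$, so these stages cost at most $4Q$ numbers. Within one group, the balls of stage 4 are disjoint, and so are the Voronoi trees of stage 5. These two stages cost at most $2(m/\epsilon+1)$ numbers. Summing over $n$ completes the proof.
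\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We construct a rule for accepting $\cH_1$ whose probability of ever doing so under $\cH_0$ is at most $\alpha$. A symmetric rule, built from the weights $\cD_0^{(l)}/\cD_0$, accepts $\cH_0$. The sensor follows whichever rule fires first. Assume $\epsilon<1$.

Let $R_k=\sum_lp_l\nu(l,k)\le\Delta^{(k)}+1$. Choose a sensor $o$ that minimizes $R_k$, and put $R=R_o$. Averaging the triangle inequality gives $\nu(o,k)\le R+R_k$.

Summing towards $o$ along a shortest-path tree and sending the result back gives each $k$ the statistic $\zeta_t$ with lags $\nu(l,o)+\nu(o,k)$. If $R_k\ge2R$, the mean lag is at most $2R+R_k\le\rho_mR_k$. The threshold $L$ and \eqref{eq:passage} then prove the claim for $k$. From now on let $R_k<2R$, so that $\nu(o,k)\le\lfloor3R\rfloor$.

\emph{The statistic.} Set $u_0=\lfloor\epsilon R\rfloor+1$, $\tau=(3m-2)u_0$ and $N=\lceil3/\epsilon\rceil$, so that $N\tau\ge12R$. A second use of the tree, with local delays, gives all remaining sensors the statistic $\zeta_t$ with
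\[
\lambda(l)=\max\{\nu(l,o)+\lfloor3R\rfloor,\;N\tau\}\le\max\{\nu(l,k)+6R,\;N\tau\}.
\]
Run Lemma~\ref{lem:route} with $u=ju_0$ for $j=0,\dots,N-1$, and call the resulting sets $W_{k,j}$. Sensor $k$ forms
\[
\eta_t=\zeta_t+Y_t,\qquad Y_t=\sum_{a=0}^{N\tau-1}\ \sum_{l\in W_{k,\lfloor a/\tau\rfloor}}s^{(l)}_{t-a}.
\]
It accepts $\cH_1$ at the first multiple of $\tau$ at which $\eta_t\ge B=L+\log(2N)$. The total bandwidth is as claimed.

\emph{Error probability.} The statistic $\eta_t$ is the LLR of a deterministic set of samples, but these sets need not increase with $t$. However, a sensor $l$ that contributes to $Y_t$ has $\nu(l,k)\le N\tau$, and so $\lambda(l)\le2N\tau$. Every sample in $\eta_t$ therefore belongs to $\zeta_{t+2N\tau}$. Thus $e^{\eta_t}$ is a mean-one $\Prob_0$-martingale along each progression of step $2N\tau$. The test times form $2N$ such progressions, and the maximal inequality bounds the error probability by $2Ne^{-B}=\alpha$.

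\emph{Missing weight.} Let $q(a)$ be the weight of the sensors whose sample of age $a$ is absent from $\eta_t$. For $a<N\tau$, Lemma~\ref{lem:route} gives
\[
q(a)\le p\{l:\rho_m\nu(l,k)>a-\tau\}+4\epsilon .
\]
For $a\ge N\tau$, the inequality $\lambda(l)>a$ implies $\nu(l,k)>a-6R\ge a/2$. Since $\rho_m\ge2$, the same bound then holds without the term $4\epsilon$. Let $\bar y=\E_1Y_t$ for $t\ge N\tau$. Summing over $a$ and using $\epsilon N\le4$, we obtain
\begin{equation}\label{eq:missing}
\sum_lp_l\lambda(l)-\frac{\bar y}{\cD}=\sum_{a\ge0}q(a)\le\rho_mR_k+17\tau+1 .
\end{equation}

\emph{Delay.} Define $\sigma$ as in \eqref{eq:passage}, with $x=B-\bar y$. If $\eta_{\sigma+j\tau}<B$ for some $j\ge1$, then
\[
\zeta_{\sigma+j\tau}-\zeta_\sigma<j\tau\cD/2\qquad\text{or}\qquad Y_{\sigma+j\tau}<\bar y-j\tau\cD/2 .
\]
By \eqref{eq:pruss}, the probabilities of the first event sum over $j$ to at most $4C_0c/\tau$. The event $\{\sigma=t\}$ depends only on slots up to $t-N\tau$, so it is independent of $Y_{t+j\tau}$, whose variance is at most $N\tau V$. By Chebyshev's inequality, the probabilities of the second event sum to at most $8Nc/\tau$. Consequently
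\[
\E_1\T^{(k)}\le\E_1\sigma+\tau+(4C_0+8N)c .
\]
Together with \eqref{eq:passage} and \eqref{eq:missing}, this gives $g_1^{(k)}\le\rho_mR_k+19\tau+C(\epsilon)c$. Finally, $\tau\le3m(\epsilon R_k+1)$, and rescaling $\epsilon$ finishes the proof.
\end{proof}

\section{Converse for Linear Message-Passing}

In this section every sensor has the asymmetric Laplace densities
\begin{equation}\label{eq:laplace}
f_0(x)=\tfrac38e^{-|x|-x/2},\qquad f_1(x)=\tfrac38e^{-|x|+x/2}.
\end{equation}
The LLR of a sample is the sample itself. It has mean $\pm4/3$ and variance $40/9$. Thus $\cD=4K/3$, and $c\le2$ for large $K$.

\begin{theorem}\label{thm:low}
Let $m\ge2$, $0<\gamma<1/(m-1)$ and $\epsilon>0$. There are arbitrarily large connected networks with the following property under \eqref{eq:laplace}. Let $\alpha,\beta$ be sufficiently small, with $\beta\log(1/\alpha)\le1$. For every linear scheme of bandwidth at most $K^\gamma$ and all tests that meet the error constraints, some sensor $k$ satisfies $\Delta_1^{(k)}\ge1/\epsilon$ and
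\[
\E_1\T^{(k)}\ge\frac{\log(1/\alpha)}{\cD_1}+(\rho_m-\epsilon)\,\Delta_1^{(k)} .
\]
\end{theorem}

The two hypotheses differ in mean along the all-ones vector $\one$. We will show that, on the recent samples, a typical receiver in our network can hardly distinguish $\one$ from a vector of small $\ell_1$ norm. Since $f_0$ has exponential tails, a shift by such a vector is cheap under $\cH_0$. The recent samples therefore provide little evidence.

\subsection{A Covering Relation}

\begin{lemma}\label{lem:cover}
Fix an integer $d\ge2$ and $\delta>0$. For every large power of two $M$, there are sets $X,Y$ of size $n=M^d$, a set $H$ of $\Theta(M)$ labels, and relations $x\sim h$ and $y\sim h$ with the following properties. Call $(x,y)$ \emph{covered} if $x$ and $y$ are related to a common label.
\begin{enumerate}
\item The fraction of uncovered pairs is at most $\delta+o(1)$.
\item On $X\times Y$ we have $1=\xi+\chi+\varphi$, where all three functions are $O(1)$, $\chi$ vanishes on covered pairs, and the matrix $\varphi$ has spectral norm $O(\sqrt n)$.
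\item The matrix $|\xi|$ is the sum of a constant in $[0,\delta]$ and a matrix of spectral norm $o(n)$.
\end{enumerate}
The asymptotic notation refers to $M\to\infty$ with $d$ and $\delta$ fixed.
\end{lemma}

\begin{proof}
Let $\ell_0,\dots,\ell_{d-1}$ be the Lagrange basis polynomials for the nodes $0,1/d,\dots,(d-1)/d$. Since $\ell_i(0)=0$ for $i\ge1$, there is a number $q=2^{-\kappa}$ with $\sum_{i\ge1}|\ell_i(q)|\le\delta$. Choose $J$ with $(1-q)^J\le\delta$.

Equip $\{0,1\}^J$ with the product Bernoulli$(q)$ measure. Let $\mu_\pi$ be the density of the product Bernoulli$(\pi)$ measure with respect to it. Define
\[
\chi=\ell_0(q)\mu_0,\qquad\xi=\sum_{i\ge1}\ell_i(q)\mu_{i/d},\qquad\varphi=1-\xi-\chi .
\]
Then $\chi$ is supported at the origin and $\E|\xi|\le\delta$. If $g$ is a polynomial of degree below $d$, then $\E(\mu_\pi g)$ is a polynomial in $\pi$ of degree below $d$, and interpolation gives $\E(\varphi g)=0$. So in the orthogonal basis $\prod_{a\in S}(z_a-q)$, the expansion of $\varphi$ uses only sets with $|S|\ge d$.

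Let $\F$ be the field with $M$ elements, let $I\subset\F$ be an additive subgroup of size $qM$, and let $X=Y=\F^d$. Given linear forms $\phi_a,\phi'_a$ on $\F^d$ for $1\le a\le J$, put $H=\{1,\dots,J\}\times\F$ and
\[
x\sim(a,v)\iff\phi_a(x)v\in I,\qquad y\sim(a,v)\iff\phi'_a(y)=v .
\]
Let $z_a(x,y)$ be the indicator of $\phi_a(x)\phi'_a(y)\in I$. A pair is covered exactly when $z(x,y)\ne0$. We transfer $\xi,\chi,\varphi$ to $X\times Y$ by composing them with $z$.

Let $\omega(v)=(-1)^{\operatorname{Tr}v}$, and let $I^\perp$ be the set of the $1/q$ elements $t$ with $\omega(tv)=1$ for all $v\in I$. Then
\[
z_a-q=q\sum_{t\in I^\perp\setminus\{0\}}\omega\big(t\phi_a(x)\phi'_a(y)\big).
\]
Hence $\prod_{a\in S}(z_a-q)$ is a combination of $O(1)$ matrices $\omega\big(\sum_{a\in S}t_a\phi_a(x)\phi'_a(y)\big)$ with all $t_a\ne0$. If the bilinear form inside has rank $r$, such a matrix is a tensor product of a Hadamard matrix of order $M^r$ and an all-ones matrix. Its spectral norm is $nM^{-r/2}$.

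For fixed $S$ and $(t_a)$, the leading minor of order $\min(|S|,d)$ of this form is a polynomial of degree at most $2d$ in the coefficients of the linear forms. It is nonzero, as one sees by taking that many pairs of forms to be coordinate functions and the rest to be zero. There are $q^{-J}$ choices of $S$ and $(t_a)$. For $M>2dq^{-J}$, the Schwartz--Zippel lemma provides forms for which none of these minors vanishes.

With these forms, $\prod_{a\in S}(z_a-q)$ has spectral norm $O(nM^{-\min(|S|,d)/2})$. Expanding the indicator of the origin, $\varphi$ and $|\xi|$ in this basis proves the three claims.
\end{proof}

\subsection{The Network}

Choose $d$ so large that
\begin{equation}\label{eq:d}
\gamma\big(d(m-1)+m^2+1\big)<d-m^2 .
\end{equation}
Fix $\delta>0$ and an integer $\Lambda\ge1$, both to be specified later, and let $M\to\infty$. Implied constants may depend on $m,d,\delta,\Lambda$, but never on the scheme.

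We first build a base graph with layers $0,\dots,m$. A vertex of layer $r$ is a tuple with the coordinates
\[
x_i\in X\ \ (r<i<m),\qquad y_j\in Y\ \ (2\le j\le r),\qquad h_{ij}\in H\ \ (1\le i\le r<j\le m).
\]
A vertex of layer $r-1$ is adjacent to a vertex of layer $r$ if they agree on their common coordinates and
\[
x_r\sim h_{rj}\ \text{ for all }j>r,\qquad y_r\sim h_{ir}\ \text{ for all }i<r .
\]
These edges form \emph{level} $r$. The vertices $x=(x_1,\dots,x_{m-1})$ of layer $0$ are the \emph{sources}, and the vertices $y=(y_2,\dots,y_m)$ of layer $m$ are the \emph{sinks}. The base graph has $O(n^{m-1}M^{m^2})$ vertices and edges.

The sensor network is obtained in four steps.
\begin{itemize}
\item Replace each vertex $v$ by two sensors $v^-$ and $v^+$, joined by a link.
\item Replace each edge from $v$ up to $v'$ by a path of $\Lambda$ links from $v^+$ to $v'^-$.
\item Attach $M^{m^2+1}$ new sensors, called \emph{leaves}, to $x^-$ for every source $x$.
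\item For connectivity, add one further sensor and join it to every $v^-$ by a path of $3m\Lambda$ links.
\end{itemize}
Then $K=\Theta(M^{d(m-1)+m^2+1})$, all but $o(K)$ sensors are leaves, and the diameter is at most $8m\Lambda$. We identify the sink $y$ with the sensor $y^+$, which has a single link.

If all pairs $(x_i,y_j)$ with $i<j$ are covered, then choosing common labels $h_{ij}$ gives a base path of length $m$ from $x$ to $y$. On the other hand, every leaf is at distance more than $m\Lambda$ from every sink. Thus, for large $M$,
\begin{equation}\label{eq:dist}
\Delta^{(y)}\ge\Lambda\ \text{ for all }y,\qquad
\avg_y\Delta^{(y)}\le m\Lambda+m+1+8m\Lambda\big(m^2\delta+o(1)\big).
\end{equation}

\subsection{What a Sink Observes}

Fix a linear scheme of bandwidth $b\le K^\gamma$ and any window of $w=(3m-2)\Lambda$ consecutive slots, numbered $1,\dots,w$. Let $Z\in\mathbb R^N$ be the vector of samples taken by the leaves in this window. With all other samples held fixed, each transmitted number is an affine function of $Z$. Let $\mathcal R_y\subset\mathbb R^N$ be the span of the coefficient vectors of the numbers received by $y$ in the window, and let $P_y$ be the orthogonal projection onto it. Its rank is at most $bw=o(N)$.

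A function of the source $x$ defines a vector in $\mathbb R^N$ that is constant over the leaves of $x$ and over the slots. Sets of sources define sets of coordinates in the same way. For $2\le j\le m$, a \emph{$j$-fibre} is a set of sources obtained by fixing $x_j,\dots,x_{m-1}$. In particular, the only $m$-fibre is the set of all sources. Define
\[
U_j(y)=\{x:\ (x_i,y_j)\text{ is uncovered for every }i<j\}.
\]

\begin{lemma}\label{lem:paths}
There are subspaces $\mathcal V_j(y)\subset\mathcal W_j(y)$ for $2\le j\le m$ such that:
\begin{enumerate}
\item $\mathcal R_y\subset\sum_j\mathcal V_j(y)$;
\item every vector in $\mathcal V_j(y)$ vanishes on $U_j(y)$;
\item $\mathcal W_j(y)$ depends only on $y_2,\dots,y_{j-1}$. It is a direct sum of subspaces, one supported on each $j$-fibre, and each has dimension $O(bM^{m^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{chain} is a sequence of messages in strictly increasing slots of the window, where the first is sent by a leaf and each later one is sent by the receiver of the previous one. By linearity, the coefficient matrix of a message is a sum, over the chains that end in it, of products of local coefficient matrices.

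A chain \emph{crosses} level $r$ each time it traverses, from end to end, a path that replaces an edge of that level. No chain is long enough to traverse a path of the fourth construction step. A chain that ends in layer $r$ therefore crosses each of the levels $1,\dots,r$ an odd number of times.

For $v$ in layer $j-1$, call a message from $v^-$ to $v^+$ \emph{early} if its slot is at most $3(j-1)\Lambda$. Its \emph{direct part} is the contribution of the chains that do not cross level $j$. Let $\mathcal W_j(y)$ be spanned by the rows of the direct parts of the early messages, over all $v$ in layer $j-1$ whose $Y$-coordinates are $y_2,\dots,y_{j-1}$. Define $\mathcal V_j(y)$ in the same way, using only those $v$ that also satisfy $y_j\sim h_{ij}$ for all $i<j$.

A chain that does not cross level $j$ preserves $x_j,\dots,x_{m-1}$. So each direct part is supported on one $j$-fibre, and $O(M^{m^2})$ of the vertices $v$ correspond to a given fibre. This proves 3).

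A chain that contributes to a direct part has fewer than $3(j-1)\Lambda$ messages before its last one. It therefore crosses some level $i<j$ exactly once. Until that crossing, $x_i$ keeps its value at the source. After it, $h_{ij}$ never changes, because neither level $i$ nor level $j$ is crossed. Hence the source satisfies $x_i\sim h_{ij}$ for the label $h_{ij}$ of $v$. If also $y_j\sim h_{ij}$, then $(x_i,y_j)$ is covered. This proves 2).

For 1), consider a chain that ends at $y^+$. It makes at most $3m-2$ crossings, so some level is crossed exactly once. Let $j$ be the highest such level. Cut the chain after its last message of the form $v^-\to v^+$ with $v$ in layer $j-1$. The head does not cross level $j$. The tail crosses level $j$ once, each higher level at least three times, and no lower level.

The message at the cut thus has slot at most $w-(1+3(m-j))\Lambda=3(j-1)\Lambda$. So it is early, and $j\ge2$. After the crossing of level $j$, the coordinates $y_2,\dots,y_j$ never change. Hence $v$ is one of the vertices that define $\mathcal V_j(y)$.

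If we replace the head by any other chain that ends in the same message and does not cross level $j$, we obtain a chain with the same cut. Summing over the heads for each fixed tail therefore expresses every coefficient vector at $y$ as a combination of rows of these direct parts.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\psi_y(x)=\prod_{i<j}\big(1-\xi(x_i,y_j)\big)$. Uniformly over schemes and windows,
\[
\avg_y\|\one-\psi_y\|_1\le\big((1+\delta)^{m^2}-1+o(1)\big)N,\qquad\avg_y\|P_y\psi_y\|_2^2=o(N).
\]
\end{lemma}

\begin{proof}
We have $|1-\psi_y|\le\prod_{i<j}(1+|\xi(x_i,y_j)|)-1$. Average over $x$ and $y$, and replace the factors $|\xi|$ one at a time by the constant in Lemma~\ref{lem:cover}. When all variables except $x_i$ and $y_j$ are fixed, the other factors form a bounded function of $x_i$ times a bounded function of $y_j$. By the spectral bound, each replacement changes the average by $o(1)$. This proves the first claim.

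For the second, expand $\psi_y=\prod_{i<j}(\chi+\varphi)(x_i,y_j)$. It suffices to treat one term $f_y=\prod_{i<j}g_{ij}(x_i,y_j)$ with $g_{ij}\in\{\chi,\varphi\}$. Let $F$ be the set of $j$ for which some $g_{ij}$ equals $\varphi$. Then $f_y$ is supported on $U=\bigcap_{j\notin F}U_j(y)$, where $j$ ranges over $2,\dots,m$ and an empty intersection is the set of all sources. Put
\[
\mathcal E_j=\sum_{j'\in F,\ j'\le j}\one_U\cdot\mathcal W_{j'}(y),
\]
where $\one_U\cdot$ sets the coordinates outside $U$ to zero. By parts 1) and 2) of Lemma~\ref{lem:paths}, $\mathcal R_y$ lies in the orthogonal sum of $\mathcal E_m$ and the space of vectors supported outside $U$. Consequently
\begin{equation}\label{eq:split}
\|P_yf_y\|_2^2\le\sum_{j\in F}\|\Pi_jf_y\|_2^2,
\end{equation}
where $\Pi_j$ projects onto the orthogonal complement of $\mathcal E_{j-1}$ in $\mathcal E_j$.

Fix $j\in F$ and all coordinates of $y$ other than $y_j$. The spaces $\mathcal E_{j-1}$ and $\mathcal E_j$ do not depend on $y_j$. Both are direct sums over the $j$-fibres, because the $j'$-fibres refine the $j$-fibres for $j'\le j$. So the range of $\Pi_j$ has an orthonormal basis that does not depend on $y_j$, in which each vector is supported on one fibre and each fibre supports $O(bM^{m^2})$ vectors.

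Let $v$ be such a vector, and let $N'$ be the number of coordinates in its fibre. Choose $i<j$ with $g_{ij}=\varphi$. Split the fibre into $N'/n$ blocks, in each of which only $x_i$ varies. On a block, $f_y$ equals $\varphi(x_i,y_j)$ times a bounded function of $x_i$ and a bounded function of $y_j$. By Lemma~\ref{lem:cover}, the restriction $v'$ of $v$ to the block satisfies
\[
\avg_{y_j}\langle f_y,v'\rangle^2=O(\|v'\|_2^2).
\]
The Cauchy--Schwarz inequality over the blocks gives $\avg_{y_j}\langle f_y,v\rangle^2=O(N'/n)$. Summing over the basis yields
\[
\avg_{y_j}\|\Pi_jf_y\|_2^2=O\big(NbM^{m^2-d}\big),
\]
which is $o(N)$ by \eqref{eq:d}. Now apply \eqref{eq:split}.
\end{proof}

\subsection{From Projections to Stopping Times}

The next lemma bounds the evidence available to any test, including one that is nonlinear in the received numbers. It uses a special case of the Zamir--Feder inequality \cite{ZF}: if $Z$ has i.i.d. coordinates of differential entropy $h$, and $A$ has $r$ orthonormal rows, then $AZ$ has differential entropy at least $rh$.

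\begin{lemma}\label{lem:kl}
Let $Z_i\sim f_i^{\otimes N}$ with $f_i$ as in \eqref{eq:laplace}, and let $P$ be an orthogonal projection of rank $r$. For every $\psi\in\mathbb R^N$,
\[
\mathrm{KL}(PZ_1\,\|\,PZ_0)\le4\|\one-\psi\|_1+4\sqrt N\,\|P\psi\|_2+5\sqrt{Nr}.
\]
\end{lemma}

\begin{proof}
Take $Z_0$ and $Z_1$ independent, and put $Z'=PZ_1+(I-P)\big(Z_0+\tfrac83(\one-\psi)\big)$. Since $PZ'=PZ_1$, data processing shows that it suffices to bound $\mathrm{KL}(Z'\|Z_0)$.

By symmetry, $f_0$ and $f_1$ have the same entropy $h$. The two orthogonal components of $Z'$ are independent, so $Z'$ has entropy at least $rh+(N-r)h=Nh$. Since $\log f_0$ is $\tfrac32$-Lipschitz,
\[
\mathrm{KL}(Z'\|Z_0)\le-Nh-\E\log f_0^{\otimes N}(Z')\le\tfrac32\E\|Z'-Z_0\|_1 .
\]
Finally,
\[
Z'-Z_0=\tfrac83(\one-\psi)+\tfrac83P\psi+P\big(Z_1-Z_0-\tfrac83\one\big).
\]
The last term has mean squared Euclidean norm $80r/9$. Apply $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$ to the last two terms.
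\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $0<\vartheta\le\min(\epsilon,1/20)$ and $\Lambda\ge\vartheta^{-2}$. Take $\delta$ small in terms of $m$ and $\vartheta$, and then $M$ large. By \eqref{eq:dist},
\begin{equation}\label{eq:dist2}
\Delta^{(y)}\ge1/\epsilon\ \text{ for all }y,\qquad\avg_y\Delta^{(y)}\le(1+\vartheta)m\Lambda .
\end{equation}
We may assume that every $\E_1\T^{(y)}$ is finite. Put $a=\vartheta w\cD$, which tends to infinity with $M$, and assume $L>3a$. Let $\sigma$ be the first time at which the centralized statistic satisfies $S_t\ge L-3a$. We use the window $\sigma+1,\dots,\sigma+w$. Given the samples up to $\sigma$, the projections $P_y$ are fixed and the samples in the window are i.i.d.

The knowledge of $y$ at time $\sigma+w$ is determined by three things: all samples up to $\sigma$, the window samples of the sensors that are not leaves, and $P_yZ$. Their joint LLR is $S_\sigma+\Gamma_y$, where $\Gamma_y$ is the conditional LLR of the last two. The sensors that are not leaves contribute divergence $o(w\cD)$. Since $N\le w\cD$, Lemmas~\ref{lem:hidden} and \ref{lem:kl} give
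\[
\avg_y\E_1\Gamma_y\le\vartheta^2w\cD=\vartheta a .
\]

Every LLR has negative part of mean at most $1$ under $\cH_1$, so Markov's inequality gives $\avg_y\Prob_1(\Gamma_y>a)\le\vartheta+1/a$. The overshoot bound and $V/\cD\le2\cD$ give $\Prob_1(S_\sigma>L-2a)\le2\cD/a\le2\vartheta$. A change of measure gives
\[
\Prob_1\big(\T^{(y)}\le\sigma+w,\ y\text{ accepts }\cH_1,\ S_\sigma+\Gamma_y\le L-a\big)\le e^{L-a}\alpha=e^{-a}.
\]
For large $M$ and small $\beta$, these three bounds imply
\[
\avg_y\Prob_1(\T^{(y)}\le\sigma+w)\le4\vartheta .
\]
By Chernoff's bound and a union bound over $t$, with probability $1-o(1)$ we have $S_{\sigma+t}-S_\sigma\ge(1-\vartheta)t\cD$ for all $t\ge w$. Therefore
\begin{equation}\label{eq:excess}
\avg_y\Prob_1\big(S_{\T^{(y)}}\ge L+(1-4\vartheta)w\cD\big)\ge1-5\vartheta .
\end{equation}

It remains to control the lower tail. For $\T=\T^{(y)}$ and $x\ge0$, a change of measure gives
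\[
\Prob_1(y\text{ accepts }\cH_1,\ S_\T\le L-x)\le e^{-x},\qquad\Prob_1(S_\T\le-x)\le e^{-x}.
\]
Splitting according to the decision, we get $\E_1(L-S_\T)^+\le1+\beta L+1\le3$. Wald's identity $\cD\,\E_1\T=\E_1S_\T$ and \eqref{eq:excess} now yield
\[
\avg_y\Big(\E_1\T^{(y)}-\frac L{\cD}\Big)\ge(1-4\vartheta)(1-5\vartheta)w-\frac3{\cD}\ge(1-10\vartheta)(3m-2)\Lambda .
\]
Comparing this with \eqref{eq:dist2} and taking $\vartheta$ small proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\gamma>1/m$, Theorem~\ref{thm:up} gives $\rho^\star(\gamma)\le\rho_m$. Suppose that some $\rho<\rho_m$ were attainable with constant $C$. Apply Theorem~\ref{thm:low} along a sequence $\alpha=\beta\to0$. Some sensor $k$ occurs infinitely often. For this sensor, $(\rho_m-\epsilon-\rho)\Delta_1^{(k)}\le2C$ and $\Delta_1^{(k)}\ge1/\epsilon$, which is impossible for small $\epsilon$.
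\end{proof}

\begin{remark}
Lemma~\ref{lem:hidden} does not involve the distributions, and it also limits nonlinear forms of dissemination. Suppose that messages are arbitrary differentiable functions of the real LLRs, with at most $K^\gamma$ components. Suppose that each sink $y$ computes exactly, by the end of the window, the sum of a fixed set of LLRs, and let $W_y$ be the leaf samples of the window in that set. Differentiating at any point gives a linear scheme with $\one_{W_y}\in\mathcal R_y$. Hence $|W_y|\le\|\one-\psi_y\|_1+\sqrt N\|P_y\psi_y\|_2$. For small $\delta$, a typical sink includes only a small fraction of the samples from the last $(3m-2)\Lambda$ slots.
\end{remark}

\section{Conclusions}

We have determined the worst-case price of limited bandwidth for fully distributed sequential tests with linear messages. Between the bandwidths $K^{1/m}$ and $K^{1/(m-1)}$, the best guarantee on the order-$2$ gap is $3-2/m$ times the optimum. Thus sample dissemination cannot be compressed by any power of $K$ without doubling the gap on some network. Once a factor arbitrarily close to two is accepted, about $\sqrt K$ numbers suffice.

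Several questions remain. The converse for arbitrary tests uses the exponential tails of \eqref{eq:laplace}, and the trade-off for Gaussian samples alone may be more favourable. The converse also does not cover general quantized messages. At the exponents $\gamma=1/m$, we do not know whether the factor $\log K$ in Theorem~\ref{thm:up} is needed. Finally, our scheme is designed from the graph and the divergences of the sensors, and the trade-off for schemes designed from the graph alone is open.

\end{document}
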